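\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vp}{\varphi}

\begin{document}

\title{\bf The Bayesian Likelihood Ratio under an Arbitrary Prior: A Variational Formula for Testing Homogeneity in Normal Mixtures with Bounded Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The most powerful Bayesian test of homogeneity is based on the marginal likelihood ratio $L$. For a fixed analytic model and prior, singular learning theory obtains the size of $L$ under the null hypothesis (N.H.) from the prior mass of Kullback--Leibler neighborhoods. For general priors and models this rule is false.

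In this paper, we replace it by the value $\cF(n)$ of a deterministic convex program that involves only inner products of pairs of density ratios. We prove that, for every prior, the mean of $-\log L$ under a simple N.H. lies between $\cF(n/C)-C$ and $\cF(Cn)+C$ in three cases:
(1) bounded Gaussian shift models, where the bounds are $\cF(n/3)$ and $\cF(n)$ and both constants are optimal;
(2) i.i.d.\ models whose mixtures have comparable Hellinger, Kullback--Leibler and $\chi^2$ divergences from the N.H.;
(3) $K$-component normal mixtures tested against $\cN(0,I)$, with bounded means and with covariances that are at bounded Frobenius distance from $I$ and have eigenvalues in a compact subinterval of $(0,2)$.
The constant $C$ depends neither on the prior nor on the dimension. If, in (2) or (3), the alternative is mixed with the N.H. in an independent uniform ratio, then $-\log L=\cF(n)+O_p(1)$ uniformly. This gives the critical value and the type II error of the most powerful test up to constant factors. We also construct semialgebraic models in which $-\log L$ contains iterated logarithms of any prescribed depth.
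\end{abstract}

\section{Introduction}

Deciding whether a sample comes from one normal distribution or from a mixture is the standard example of a singular testing problem. The likelihood ratio statistic does not have the usual $\chi^2$ limit \cite{Hartigan,LiuShao}, and modified tests have been designed for this reason \cite{ChenLi}.

Kariya and Watanabe \cite{KW} approached the problem through the marginal likelihood ratio $L(X^n)$, which gives the most powerful test once a prior $\vp$ is placed on the alternative. They studied its null limit for three priors on a univariate two-component mixture. In each of them the mixture ratio is uniform and the second component lies within $O(n^{-1/2})$ of the null. They proposed the Kullback--Leibler divergence as the guide to the right scaling in other problems, and they asked for extensions to other singular models and for accurate approximations of $\log L$. This leads to a general question. If the prior is arbitrary, and may depend on $n$ or live in a high dimension, how large is $L(X^n)$ under the null? The answer governs both the critical value and the error of the test.

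Write $F_n=-\log L(X^n)$, and let $D(w)$ be the Kullback--Leibler divergence from the null to the alternative $w$. For a fixed analytic model that contains the null, and under conditions on the moments and the prior, singular learning theory \cite{W01,W09} gives
\begin{equation}\label{eq:slt}
F_n=-\log\int e^{-nD(w)}d\vp(w)+O_p(1)=\lambda\log n-(m-1)\log\log n+O_p(1).
\end{equation}
For a general prior, the integral in eq.(\ref{eq:slt}) still gives an upper bound for $\E F_n$. The classical lower bounds average over the true parameter \cite{HO} or assume tests or entropy bounds \cite{GGV}. Some loss is unavoidable, because alternatives that are far from the null one at a time can be close to it on average.

The second moment method \cite{IS,ABDL,Banks} measures this averaging. It is normally used in one direction, to prove that testing is impossible. The closest work to ours is the recent preprint \cite[Theorem 2]{Blocks}. For Gaussian shifts, it uses a reverse H\"older inequality to compare the Hellinger affinity with the second moment of a reweighted prior, and thereby obtains a converse for minimax detection. Reverse hypercontractivity is also used in \cite{NW} to strengthen weak Gaussian tests. Our question needs a two-sided estimate for the given prior. Moreover, $F_n$ usually diverges, so we cannot afford to lose a constant factor in $F_n$.

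In this paper, we show that the right quantity is
\begin{equation}\label{eq:F}
\cF(t)=-\log\ \sup_{h\ge0}\
\frac{\left(\int\sqrt h\,d\vp\right)^2}
{\left(\iint e^{t\,k(w,w')}h(w)h(w')\,d\vp(w)d\vp(w')\right)^{1/2}},
\end{equation}
where $k(w,w')=\int p(x|w)p(x|w')/p_0(x)\,dx-1$ and $p_0$ is the null density. We prove that $\E F_n$ equals $\cF(n)$ up to a constant factor in $n$ and an additive constant, for every prior, in three cases: bounded Gaussian shifts, for which $k$ is the inner product of the shifts (Theorem \ref{th:1}); i.i.d.\ models with comparable divergences (Theorem \ref{th:2}); and $K$-component normal mixtures of any dimension with components in the bounded set (\ref{eq:Theta}), in which the variances stay inside $(0,2)$ (Theorem \ref{th:3}). No analyticity or entropy condition is used. In the last two cases, a uniform mixture ratio as in \cite{KW} turns the factor in $n$ into an additive constant, so that $\E|F_n-\cF(n)|$ is bounded uniformly in $n$, the dimension and the rest of the prior (Theorem \ref{th:4}).

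Section 2 describes the test and the basic properties of $\cF$. Sections 3 to 5 treat the three cases. Section 5 ends with examples in which eq.(\ref{eq:slt}) fails and eq.(\ref{eq:F}) gives the correct expansion. Section 6 concludes.

\section{Framework of the Bayesian Hypothesis Test}

Let $p_0$ be a density on a standard Borel space. Let $p(x|w)$, $w\in W$, be a jointly measurable family of densities that are absolutely continuous with respect to $p_0$. For a prior $\vp$, the null and alternative hypotheses are
\begin{eqnarray*}
\mbox{N.H.}&:&X_1,\dots,X_n\sim p_0,\\
\mbox{A.H.}&:&w\sim\vp,\quad X_1,\dots,X_n\sim p(\cdot|w).
\end{eqnarray*}
Put $f_w=p(\cdot|w)/p_0$ and $u_w=f_w-1$. By the Neyman--Pearson lemma, the most powerful test rejects for large values of
\[
L(X^n)=\int\prod_{i=1}^nf_w(X_i)\,d\vp(w).
\]
Expectations and $L^p$ norms are taken under the N.H. Thus $k(w,w')=\langle u_w,u_{w'}\rangle$. For a finitely supported probability $\nu$ on $W$, put $f_\nu=\int f_w\,d\nu$ and
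\[
\chi^2(\nu)=\E(f_\nu-1)^2,\qquad H^2(\nu)=\E(\sqrt{f_\nu}-1)^2,\qquad D(\nu)=-\E\log f_\nu .
\]
We write $\chi^2(w)$ and $D(w)$ when $\nu$ is a point mass.

We also use eq.(\ref{eq:F}) for other kernels $k(w,w')=\langle\theta_w,\theta_{w'}\rangle$, where $w\mapsto\theta_w$ is a bounded measurable map into a separable Hilbert space. The default choice is $\theta_w=u_w$. For nonzero integrable $h\ge0$, let
\[
\cE_t(h)=\iint e^{tk(w,w')}h(w)h(w')\,d\vp\,d\vp,\qquad
Z(t)=e^{-\cF(t)}=\sup_h\frac{(\int\sqrt h\,d\vp)^2}{\sqrt{\cE_t(h)}}.
\]
Computing $Z(t)$ amounts to maximizing the concave functional $\int\sqrt h\,d\vp$ on the convex set $\{\cE_t\le1\}$. Every $h$ gives a lower bound for $Z$. For instance, $h(w)=e^{-tk(w,w)}$ and the inequality $2k(w,w')\le k(w,w)+k(w',w')$ give
\begin{equation}\label{eq:laplace}
\cF(t)\le-\log\int e^{-tk(w,w)/2}\,d\vp(w).
\end{equation}
A Laplace integral as in eq.(\ref{eq:slt}) is therefore what remains when the angles between the alternatives are ignored.

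For upper bounds, call a positive function $Q$ on $W$ a \emph{certificate} at $t$ if $\int Qh\,d\vp\le\sqrt{\cE_t(h)}$ for all $h\ge0$. We write $k_1\preceq k_2$ if $k_2-k_1$ is positive semidefinite.

\begin{lemma}\label{lem:1}
(a) If $k_1\preceq k_2$, then $\cF_{k_1}\le\cF_{k_2}$. In particular, $\cF$ is nondecreasing, and $\cF(0)=0$. If $|k_1|\le|k_2|$ pointwise, then $\cF_{k_1}\le\cF_{k_2}+\frac12\log2$.

(b) Every certificate at $t$ satisfies $Z(t)\le\int Q^{-1}d\vp$. If $\vp$ has finite support, there is $h_*>0$ with $\cE_t(h_*)=1$ such that equality holds for $Q(w)=\int e^{tk(w,w')}h_*(w')\,d\vp(w')$.

(c) There are measurable maps $\pi_m:W\to W$ with finite range such that $\|\theta_{\pi_mw}-\theta_w\|\le1/m$ outside a set $N_m$ with $\vp(N_m)\le1/m$. The image priors $\vp_m$ satisfy $Z_{\vp_m}(t)\to Z_\vp(t)$ for every $t$.
\end{lemma}

\begin{proof}
(a) By the Schur product theorem, $0\preceq k_1\preceq k_2$ implies $k_1^j\preceq k_2^j$ for all $j$. Expanding the exponential proves the first claim. Comparison with the zero kernel gives $\cE_t(h)\ge(\int h\,d\vp)^2$. If $|k_1|\le|k_2|$, then $e^{tk_1}\le2\cosh(tk_2)$ pointwise, and $\cosh(tk_2)\preceq e^{tk_2}$. Hence $\cE_t$ for $k_1$ is at most twice $\cE_t$ for $k_2$.

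(b) By the Cauchy--Schwarz inequality, $(\int\sqrt h\,d\vp)^2\le\int Qh\,d\vp\int Q^{-1}d\vp$. For finite support, $\{h\ge0:\cE_t(h)\le1\}$ is compact, so there is a maximizer $h_*$ with $\cE_t(h_*)=1$. It is positive because the square root has infinite slope at zero. Stationarity of $2\log\int\sqrt h\,d\vp-\frac12\log\cE_t(h)$ gives $Q^{-1}=\sqrt{h_*}\int\sqrt{h_*}\,d\vp$. Integration gives the equality.

(c) The maps exist by separability. Let $Z'$ be the supremum over those $h$ that vanish on $N_m$. Since
\[
\int_{N_m}\sqrt h\,d\vp\le\Big(\vp(N_m)\int h\,d\vp\Big)^{1/2}\le m^{-1/2}\cE_t(h)^{1/4},
\]
we have $0\le\sqrt Z-\sqrt{Z'}\le m^{-1/2}$. The same holds for the kernel $k_m(w,w')=k(\pi_mw,\pi_mw')$, and $|k_m-k|=O(1/m)$ outside $N_m$. Thus $Z_{k_m}(t)\to Z_k(t)$. For the kernel $k_m$, averaging $h$ over the fibers of $\pi_m$ preserves $\cE_t(h)$ and does not decrease $\int\sqrt h\,d\vp$. Hence $Z_{k_m}=Z_{\vp_m}$.
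\end{proof}

Part (c) reduces the proofs of Theorems \ref{th:1}--\ref{th:3} to priors with finite support. Indeed, the $L^1$ distance between the likelihood ratios of $w$ and $w'$ is at most $n\|u_w-u_{w'}\|$ in the i.i.d.\ case, and at most $\sqrt t\|\theta_w-\theta_{w'}\|$ in the Gaussian case below. The marginal likelihood ratio of $\vp_m$ therefore converges in $L^1$ to that of $\vp$. Upper bounds on $\E L^s$, $0<s<1$, pass to the limit. So do upper bounds on $-\E\log L=\E(L-1-\log L)$, by Fatou's lemma.

\section{Case 1: the observation is Gaussian}

\subsection{Variational formula for the test statistic}

We begin with the model in which a shift $\sqrt t\,\theta_w$ is observed in Gaussian white noise $\xi$. Here $\xi(\theta)$ is centered Gaussian with $\E\xi(\theta)\xi(\theta')=\langle\theta,\theta'\rangle$, and $t$ plays the role of the sample size. The marginal likelihood ratio is
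\[
L_t=\int\exp\Big(\sqrt t\,\xi(\theta_w)-\frac t2\|\theta_w\|^2\Big)\,d\vp(w).
\]
The limits in \cite{KW} arise from integrals of this type in one or two dimensions.

\begin{theorem}\label{th:1}
Let $w\mapsto\theta_w$ be a bounded measurable map into a separable Hilbert space. For every prior and every $t\ge0$,
\begin{equation}\label{eq:gauss}
\cF(t/3)\ \le\ -\frac32\log\E L_t^{2/3}\ \le\ -\E\log L_t\ \le\ \cF(t).
\end{equation}
\end{theorem}

\noindent Remark. There is no additive error and no factor in front of $\cF$. The proof of the first inequality uses the same mechanism as \cite{Blocks,NW}. The last one is proved by a control argument of the kind introduced by Borell \cite{B00}. The weaker bound obtained by taking $h\equiv1$ in it also follows from a convexity theorem of Chen \cite{Chen}.

\begin{proof}
The middle inequality is Jensen's. For the others we may assume that $\vp$ has finite support, so that the $\theta_w$ lie in a Euclidean space and $\xi$ is a standard normal vector. By rescaling, it suffices to show that $-\E\log L_1\le\cF(1)$ and $\E L_3^{2/3}\le Z(1)^{2/3}$. For $g\ge0$ put
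\[
L[g](x)=\int g(w)\,e^{\theta_w\cdot x-|\theta_w|^2/2}\,d\vp(w).
\]
Then $\E L[g](\xi)=\int g\,d\vp$ and $\E L[g](\xi)^2=\cE_1(g)$.

\emph{The last inequality.} Let $B$ be a Brownian motion. If $G$ is smooth with bounded derivatives of all positive orders, then \cite{BD,B00}
\begin{equation}\label{eq:BD}
\log\E e^{G(B_1)}=\sup_\alpha\E\Big[G\Big(B_1+\int_0^1\alpha_s\,ds\Big)-\frac12\int_0^1|\alpha_s|^2ds\Big],
\end{equation}
where $\alpha$ ranges over bounded progressively measurable processes. For such $G$, this is It\^o's formula applied to $\log\E e^{G(x+B_{1-s})}$. Positive multiples of $\log L[g]$ are of this kind.

Fix $h$. The Cauchy--Schwarz inequality gives
\[
L[\sqrt h](x+y)^2\le L[1](x)\,L[h](x+2y).
\]
For any $\alpha$, put $Y=\int_0^1\alpha_s\,ds$ and $A=\int_0^1|\alpha_s|^2ds$. Then
\begin{align*}
2\,\E\Big[\log L[\sqrt h](B_1+Y)-\frac A2\Big]
&\le\E\log L_1+\frac12\E\Big[2\log L[h](B_1+2Y)-\frac{4A}2\Big]\\
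&\le\E\log L_1+\frac12\log\cE_1(h),
\end{align*}
where the second step is eq.(\ref{eq:BD}) for $G=2\log L[h]$ with the control $2\alpha$. By eq.(\ref{eq:BD}) again, the supremum of the left side over $\alpha$ is $2\log\int\sqrt h\,d\vp$. Taking the supremum over $h$ gives $\log Z(1)\le\E\log L_1$.

\emph{The first inequality.} Let $T_\rho g(x)=\E g(\rho x+\sqrt{1-\rho^2}\,\xi)$. Borell's reverse hypercontractive inequality \cite{B82} states that
\[
\big(\E(T_\rho g)^q\big)^{1/q}\ge(\E g^p)^{1/p}
\qquad\text{for }g\ge0,\quad q<p<1,\quad\rho^2\le\frac{1-p}{1-q}.
\]
We take $p=1/2$, $q=-1/2$ and $\rho=1/\sqrt3$. Let $h_*$ and $Q$ be as in Lemma \ref{lem:1}(b) with $t=1$. Put $U=L[h_*]$ and $S=T_\rho(U^2)$. Then $\E S(\xi)=1$ and $\E U(\theta_w+\xi)=Q(w)$. Since $S(\sqrt3\,\theta_w+x)=T_\rho[U(\theta_w+\cdot)^2](x)$, Borell's inequality gives
\[
\E S(\sqrt3\,\theta_w+\xi)^{-1/2}\le Q(w)^{-1}.
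\]
The integral of the left side over $\vp$ is $\E[L_3S^{-1/2}]$, and that of the right side is $Z(1)$. By H\"older's inequality,
\[
\E L_3^{2/3}\le\big(\E[L_3S^{-1/2}]\big)^{2/3}(\E S)^{1/3}\le Z(1)^{2/3}.\qedhere
\]
\end{proof}

\subsection{Comments on the optimality of the constants}

For a point mass, $-\E\log L_t=t\|\theta\|^2/2=\cF(t)$, so the last inequality in eq.(\ref{eq:gauss}) is sharp.

Next let $\vp$ be uniform on $M$ orthonormal vectors. By symmetry and concavity, a constant $h$ is optimal, and $\cF(t)=\frac12\log(1+(e^t-1)/M)$. Take $t=\frac92\log M$ and let $M\to\infty$. Keeping only the largest term of $L_t$, we obtain
\[
-\E\log L_t\le\frac t2+\log M-\sqrt t\;\E\max_{i\le M}\xi_i=\Big(\frac14+o(1)\Big)\log M .
\]
For $c<3$, we have $\cF(t/c)\sim(\frac9{4c}-\frac12)\log M$, and this coefficient exceeds $\frac14$. The constant $3$ therefore cannot be lowered, even if an additive constant is allowed.

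\section{Case 2: the divergences of the model are comparable}

\subsection{Variational formula for the test statistic}

We return to i.i.d.\ samples. The only assumption concerns a single observation.

\begin{theorem}\label{th:2}
Assume that there is $\kappa<\infty$ such that, for all finitely supported probabilities $\nu$ on $W$,
\begin{equation}\label{eq:A}
\chi^2(\nu)\le\kappa H^2(\nu),\qquad D(\nu)\le\kappa\chi^2(\nu).
\end{equation}
Then there is $C\ge1$, depending only on $\kappa$, such that for every prior and every $n\ge1$,
\begin{equation}\label{eq:main}
\E\sqrt{L(X^n)}\le Ce^{-\cF(n/C)/2},\qquad \E F_n\le\cF(Cn)+C .
\end{equation}
\end{theorem}

\noindent Remark. By Jensen's inequality, the first bound implies $\E F_n\ge\cF(n/C)-2\log C$. Condition (\ref{eq:A}) holds with $\kappa=4M$ whenever $1/M\le f_w\le M$, since $(f-1)^2=(\sqrt f-1)^2(\sqrt f+1)^2$ and $f-1-\log f\le(f-1)^2/f$. Examples with unbounded ratios are given at the end of Section 5.1.

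The proof interpolates between a Poisson number of observations and a Gaussian observation. This device is familiar from diluted spin glasses \cite{GT}. We state it for general vectors $\theta_w$, as needed in Case 3.

\begin{lemma}\label{lem:2}
Let $\vp$ have finite support, on which $D(w)<\infty$. Let $\theta_w$ be vectors in a Hilbert space, let $\theta_\nu=\int\theta_w\,d\nu$, and let $\cF_\theta$ be defined by their Gram kernel. Below, $\nu$ ranges over all probabilities on the support.

(a) If $\|\theta_\nu\|^2\le\kappa H^2(\nu)$ for all $\nu$, then $\E\sqrt{L(X^n)}\le2\exp\{-\frac12\cF_\theta(\frac{2n}{3\kappa})\}$.

(b) If $D(\nu)\le\kappa\|\theta_\nu\|^2$ for all $\nu$, then $\E F_n\le\cF_\theta(4\kappa n)+\frac\kappa2\max_w\|\theta_w\|^2$.
\end{lemma}

\begin{proof}
Let $B$ be a Brownian motion in the span of the $\theta_w$, independent of the sample, and put
\[
L_{m,\tau}=\sum_w\vp(w)\prod_{i=1}^mf_w(X_i)\,e^{\theta_w\cdot B_\tau-\tau\|\theta_w\|^2/2}.
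\]
Let $\nu=\nu_{m,\tau}$ be the random probability proportional to the terms of this sum. Then $L_{m+1,\tau}=L_{m,\tau}f_\nu(X_{m+1})$ and $dL_{m,\tau}=L_{m,\tau}\,\theta_\nu\cdot dB_\tau$. For $\Phi_m(\tau)=\E g(L_{m,\tau})$, conditioning and It\^o's formula give
\[
\begin{array}{c|cc}
g(x)&\Phi_{m+1}(\tau)-\Phi_m(\tau)&\Phi_m'(\tau)\\[2pt]\hline
\sqrt x&-\frac12\E\big[\sqrt{L_{m,\tau}}\,H^2(\nu)\big]&-\frac18\E\big[\sqrt{L_{m,\tau}}\,\|\theta_\nu\|^2\big]\rule{0pt}{15pt}\\[4pt]
\log x&-\E D(\nu)&-\frac12\E\|\theta_\nu\|^2
\end{array}
\]
All four entries are bounded and continuous in $\tau$. Let $N_s$ be a Poisson variable with mean $s$, and let $\Phi(s,\tau)=\E\Phi_{N_s}(\tau)$. Then $\Phi$ is continuously differentiable, and $\partial_s\Phi$ and $\partial_\tau\Phi$ are the Poisson averages of the two columns.

(a) Take $g(x)=\sqrt x$. The assumption gives $\partial_s\Phi\le(4/\kappa)\partial_\tau\Phi$. Integrating along a segment, we obtain $\Phi(n/2,0)\le\Phi(0,2n/\kappa)$. The sequence $\Phi_m(0)$ is nonincreasing, and $\Pr(N_{n/2}\le n)\ge1/2$. Hence
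\[
\E\sqrt{L(X^n)}\le2\Phi(n/2,0)\le2\,\E\sqrt{L_{2n/\kappa}}\le2\big(\E L_{2n/\kappa}^{2/3}\big)^{3/4},
\]
and Theorem \ref{th:1} gives the claim.

(b) Take $g(x)=\log x$. Now $\partial_s\Phi\ge2\kappa\,\partial_\tau\Phi$, so Theorem \ref{th:1} gives $-\Phi(2n,0)\le-\Phi(0,4\kappa n)\le\cF_\theta(4\kappa n)$. The increments of $-\Phi_m(0)$ lie between $0$ and $\kappa\max_w\|\theta_w\|^2$. Therefore
\[
\E F_n\le-\Phi(2n,0)+\kappa\max_w\|\theta_w\|^2\;\E(n-N_{2n})_+ .
\]
Finally, $(n-N_{2n})_+\le(2n-N_{2n})^2/(4n)$, whose mean is $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Since $H^2\le2$, we have $\|u_w\|^2\le2\kappa$. For a prior with finite support, apply Lemma \ref{lem:2} with $\theta_w=u_w$. The general case follows as in Section 2.
\end{proof}

\subsection{Comments on the accuracy and on the posterior}

The two bounds in eq.(\ref{eq:main}) also control the fluctuation of $F_n$. Put $\Delta(n)=\cF(Cn)-\cF(n/C)$ and $Y=\cF(n/C)-F_n$. Then $\E Y_+\le\E e^{Y/2}\le C$ and $-\E Y\le\Delta(n)+C$. Since $|Y|=2Y_+-Y$, we obtain
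\begin{equation}\label{eq:L1}
\E|F_n-\cF(n)|\le3C+2\Delta(n).
\end{equation}
Thus the formula has a bounded error whenever doubling the sample size changes $\cF$ by a bounded amount.

\begin{corollary}\label{cor:1}
Assume that a model satisfies eq.(\ref{eq:main}) for all priors with one constant $C$. Fix a prior $\vp$ that does not depend on $n$.

(a) If $\vp(\chi^2(w)\le\epsilon)\ge c\,\epsilon^\lambda$ for some $c>0$ and all small $\epsilon$, then
\[
\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\E|F_n-\cF(n)|}n\le3C+4\lambda\log(2C^2).
\]

(b) Suppose that $\vp(\chi^2(w)\le\epsilon)>0$ for all $\epsilon>0$. Let $\vp(S)>0$, and let $\cF_S$ be defined by $\vp(\cdot|S)$. There is $c>0$ such that the posterior mass of $S$ is at most $e^{-cn}$ with probability tending to one if and only if $\liminf_{t\to\infty}\cF_S(t)/t>0$.
\end{corollary}

\noindent Remark. Part (a) needs only polynomial prior mass near the N.H. Part (b) replaces the testing hypothesis in Schwartz's theorem \cite{Schwartz} by a necessary and sufficient condition on pairs of parameters. Barron \cite{Barron} gave such a characterization in terms of the existence of tests.

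\begin{proof}
(a) By eq.(\ref{eq:laplace}), $\cF(t)\le\lambda\log t+O(1)$. Since $\cF$ is nonnegative and nondecreasing,
\[
\sum_{n\le N}\frac{\Delta(n)}n\le2\int_1^{N+1}\Big[\cF(Cx)-\cF\Big(\frac x{2C}\Big)\Big]\frac{dx}x\le2\log(2C^2)\,\cF(C(N+1)).
\]
Now use eq.(\ref{eq:L1}).

(b) By eq.(\ref{eq:laplace}), $\cF(t)=o(t)$, so $\E|F_n|\le\E F_n+2=o(n)$. Minus the logarithm of the posterior mass is $F_{S,n}-F_n-\log\vp(S)$, where $F_{S,n}$ corresponds to $\vp(\cdot|S)$. If the lower limit is positive, the first bound in eq.(\ref{eq:main}) and Markov's inequality give $F_{S,n}\ge c'n$ with probability tending to one. If $\cF_S(t_j)=o(t_j)$ along a sequence $t_j\to\infty$, the second bound gives $\E|F_{S,n_j}|=o(n_j)$ for $n_j=\lfloor t_j/C\rfloor$.
\end{proof}

\section{Case 3: the mixture ratios, the means, and the covariances are unknown}

\subsection{Variational formula for the test statistic}

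Let $p_0=\cN(0,I_d)$, and consider
\begin{equation}\label{eq:model}
p(x|w)=\sum_{j=1}^Ka_j\,\cN(b_j,I_d+V_j),\qquad a_j\ge0,\quad\sum_ja_j=1.
\end{equation}
For a constant $M>1$, we assume that every $(b_j,V_j)$ belongs to
\begin{equation}\label{eq:Theta}
\Theta_M=\big\{(b,V):\ |b|\le M,\ V=V^{\top},\ \|V\|_{\rm F}\le M,\ \|V\|_{\rm op}\le1-1/M\big\},
\end{equation}
where $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. An upper limit on the variances is needed, because $k(w,w)$ is infinite once a component of positive weight has a variance of $2$ or more.

\begin{theorem}\label{th:3}
There is a constant $C$, depending only on $K$ and $M$, such that eq.(\ref{eq:main}) holds for every dimension $d$, every $n\ge1$, and every prior on the mixtures (\ref{eq:model}) with components in $\Theta_M$.
\end{theorem}

\noindent Remark. The density ratios are unbounded, and we do not rely on condition (\ref{eq:A}). Instead we bound the divergences by two different Hilbert norms and show that both lead to the same $\cF$, up to the allowed constants. The differential operators in Step 2 were used for robust learning of mixtures by Liu and Moitra \cite{LM}.

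\begin{proof}
We may assume that the prior has finite support. Constants denoted by $C$ depend only on $K$ and $M$. Fix $1<\rho_1<\rho_2<\rho_3$ with $\rho_3^2(1-1/M)<1$, and put $r=2^{K+1}-2$.

For $g\in L^2$, let $\hat g(z)=\E g(X+z)$ with $X\sim p_0$. This transform sends the Hermite polynomial of multi-index $\gamma$ to $z^\gamma$. Let $\cH_\rho$ be the Hilbert space of power series with the norm
\[
\Big\|\sum_\gamma c_\gamma z^\gamma\Big\|_{(\rho)}^2=\sum_\gamma\rho^{2|\gamma|}\gamma!\,c_\gamma^2 .
\]
Then $\|\hat g\|_{(1)}=\|g\|_{L^2}$. Let $\cP_l\subset\cH_1$ consist of the homogeneous polynomials of degree $l$. We use three facts, whose constants do not involve $d$.

(i) Nelson's hypercontractive inequality \cite{Nelson} states that $\|g\|_{L^{1+\rho^2}}\le\|\hat g\|_{(\rho)}$ for $\rho\ge1$. In particular, a polynomial of degree at most $l$ satisfies $\|g\|_{L^p}\le(p-1)^{l/2}\|g\|_{L^2}$ for $p\ge2$.

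(ii) The density ratio $f_{b,V}$ of $\cN(b,I+V)$ has $\hat f_{b,V}(z)=\exp(b\cdot z+z^{\top}Vz/2)$. A Gaussian integral gives
\[
\|\hat f_{b,V}\|_{(\rho)}^2=\det(I-\rho^4V^2)^{-1/2}\exp\{\rho^2b^{\top}(I-\rho^2V)^{-1}b\}.
\]
This is at most $C$ for $(b,V)\in\Theta_M$ and $\rho\le\rho_3$.

(iii) For $\rho<\rho'$, multiplication is a bounded operator from the Hilbert tensor product $\cP_l\otimes\cH_{\rho'}$ to $\cH_\rho$. Indeed, an element of $\cP_l$ corresponds to a symmetric tensor $T$ and has squared norm $l!\|T\|^2$. Multiplication corresponds to symmetrization, which is an orthogonal projection. The map $\cP_l\otimes\cP_m\to\cP_{l+m}$ therefore has norm at most $\binom{l+m}l^{1/2}$. Different $m$ have orthogonal images, so the full operator has norm at most $\rho^l\sup_m\binom{l+m}l^{1/2}(\rho/\rho')^m$.

Let $\theta_w^-\in\cH_1$ be the part of $\hat u_w$ of degree at most $r$. Let $\theta_w^+$ be $\hat u_w$, regarded as an element of $\cH_{\rho_1}$. Their Gram kernels satisfy $k^-\preceq k\preceq k^+$.

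\emph{Step 1: bounds for the divergences.} We show that, for all $\nu$,
\begin{equation}\label{eq:div}
\|\theta^-_\nu\|^2\le CH^2(\nu),\qquad D(\nu)\le C\|\theta_\nu^+\|^2 .
\end{equation}
Write $f=f_\nu$ and $u=f-1$. Let $g$ be the projection of $u$ onto the polynomials of degree at most $r$, so that $\|g\|_{L^2}=\|\theta^-_\nu\|$. By H\"older's inequality, (i) and (ii),
\[
\|g\|_{L^2}^2=\E\big[g(\sqrt f-1)(\sqrt f+1)\big]\le H(\nu)\,\|g\|_{L^4}\big(\|f\|_{L^2}^{1/2}+1\big)\le CH(\nu)\|g\|_{L^2}.
\]
This is the first bound.

For the second, put $p=1+\rho_1^2>2$. Since $u-\log(1+u)\le u^2$ for $u\ge-1/2$,
\begin{align*}
D(\nu)&\le\E u^2+\|(\log f)_-\|_{L^{p/(p-2)}}\Pr(u<-\tfrac12)^{2/p}\\
&\le\big(1+4\|(\log f)_-\|_{L^{p/(p-2)}}\big)\|u\|_{L^p}^2 .
\end{align*}
By (i), $\|u\|_{L^p}\le\|\theta_\nu^+\|$. By Jensen's inequality, $\log f$ is at least an average of functions $\log f_{b,V}$. With $\Sigma=I+V$, each of these is a quadratic polynomial whose mean and variance are
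\[
-\tfrac12\big\{\log\det\Sigma+{\rm tr}(\Sigma^{-1}-I)+b^{\top}\Sigma^{-1}b\big\},\qquad
\tfrac12\|I-\Sigma^{-1}\|_{\rm F}^2+|\Sigma^{-1}b|^2 .
\]
Both are bounded in absolute value by $C(\|V\|_{\rm F}^2+|b|^2)$. Hence (i) gives $\|(\log f)_-\|_{L^{p/(p-2)}}\le C$, and eq.(\ref{eq:div}) follows.

\emph{Step 2: factorization through the low degrees.} Let $\hat u_{w,l}$ be the part of $\hat u_w$ of degree $l$. We show that
\begin{equation}\label{eq:fact}
\hat u_w=\sum_{l=1}^r\hat u_{w,l}\,\Psi_{w,l},\qquad\|\Psi_{w,l}\|_{(\rho_2)}\le C .
\end{equation}
Put $a_0=-1$, $b_0=0$ and $V_0=0$. For fixed $z$, let $y_j=b_j\cdot z$, $v_j=z^{\top}V_jz/2$ and $q_j(s)=sy_j+s^2v_j$. Then
\[
G_0(s):=\hat u_w(sz)=\sum_{j=0}^Ka_je^{q_j(s)} .
\]
For a polynomial $P$, the operator $\partial_s-q_j'(s)$ sends $Pe^{q_i}$ to $\{P'+(q_i'-q_j')P\}e^{q_i}$. It raises the degree of $P$ by at most one, and it differentiates $P$ when $i=j$. Apply it $2^j$ times, successively for $j=0,1,\dots,K$. Before stage $j$ all degrees are at most $2^j-1$, so this stage removes the $j$th term. In total, $r+1$ operators annihilate $G_0$.

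Denote these operators, in order, by $\partial_s-\omega_i'(s)$, where each $\omega_i$ is one of the $q_j$. Put $G_i=G_{i-1}'-\omega_i'G_{i-1}$. Then $G_{r+1}=0$, and
\[
G_{i-1}(s)=G_{i-1}(0)e^{\omega_i(s)}+\int_0^se^{\omega_i(s)-\omega_i(s')}G_i(s')\,ds' .
\]
Iterating and using $G_0(0)=0$, we obtain $\hat u_w(z)=\sum_{i=1}^rG_i(0)\,I_i(z)$, where
\[
I_i(z)=\int_{1>s_1>\dots>s_i>0}\exp\Big(\sum_{m=1}^{i+1}\{\omega_m(s_{m-1})-\omega_m(s_m)\}\Big)ds_1\cdots ds_i,
\]
with $s_0=1$ and $s_{i+1}=0$. The exponent has the form $\bar b\cdot z+z^{\top}\bar Vz/2$. Here $\bar b$ is a convex combination of the $b_j$ with weights $s_{m-1}-s_m$, and $\bar V$ is a convex combination of the $V_j$ with weights $s_{m-1}^2-s_m^2$. Thus $(\bar b,\bar V)\in\Theta_M$, and (ii) gives $\|I_i\|_{(\rho_3)}\le C$.

Since $G_0^{(l)}(0)=l!\,\hat u_{w,l}(z)$, expanding the operators gives $G_i(0)=\sum_{l=1}^iR_{i,l}\,\hat u_{w,l}$. Each $R_{i,l}$ is a polynomial in the $y_j$ and $v_j$ whose degree and coefficients depend only on $K$. As functions of $z$, we have $\|y_j\|_{(1)}=|b_j|$ and $\|v_j\|_{(1)}=\|V_j\|_{\rm F}/\sqrt2$. By (iii), $R_{i,l}$ has bounded degree and norm, and $\Psi_{w,l}=\sum_{i=l}^rR_{i,l}I_i$ satisfies eq.(\ref{eq:fact}).

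\emph{Step 3: comparison of the kernels.} Put $\Psi_w=(\Psi_{w,1},\dots,\Psi_{w,r})\in\cH_{\rho_2}^r$. By eq.(\ref{eq:fact}) and (iii), $\theta_w^+=\mathcal M(\theta_w^-\otimes\Psi_w)$ for a linear operator $\mathcal M$ that does not depend on $w$ and has norm at most $C$. Consequently,
\[
k^+\preceq\tilde k,\qquad\tilde k(w,w'):=\|\mathcal M\|^2\,k^-(w,w')\,\langle\Psi_w,\Psi_{w'}\rangle,\qquad|\tilde k|\le C|k^-| .
\]
Both parts of Lemma \ref{lem:1}(a) now give
\begin{equation}\label{eq:chain}
\cF_{k^-}(t)\le\cF(t)\le\cF_{k^+}(t)\le\cF_{k^-}(Ct)+\tfrac12\log2 .
\end{equation}
By eq.(\ref{eq:div}), Lemma \ref{lem:2}(a) applies to $\theta^-$ and Lemma \ref{lem:2}(b) applies to $\theta^+$, whose norm is bounded by (ii). Using eq.(\ref{eq:chain}) to express both bounds in terms of $\cF$, we obtain eq.(\ref{eq:main}).
\end{proof}

For location mixtures, the number of components plays no role. If all $V_j=0$ and $b,b'$ are independent draws from the mixing distribution, the part of $\hat u$ of degree $m\ge2$ has squared norm
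\[
\E(b\cdot b')^m/m!\le M^{2m-4}\,\E(b\cdot b')^2/m! .
\]
Hence $\|\theta_\nu^+\|\le C\|\theta_\nu^-\|$ already for $r=2$. Step 1 holds for any $r$ and any number of components, so it gives condition (\ref{eq:A}) with $\kappa$ depending only on $M$. By conditioning on the input, condition (\ref{eq:A}) also holds for regression with standard normal noise and any uniformly bounded family of regression functions that includes the null one. This covers bounded neural networks with nonsmooth activations.

\subsection{The test of homogeneity with a uniform mixture ratio}

All three priors of \cite{KW} make the mixture ratio uniform. This feature alone makes the error of our formula bounded.

\begin{theorem}\label{th:4}
Assume that the A.H. is
\[
p(x|a,v)=(1-a)\,p_0(x)+a\,q(x|v),
\]
where $a$ is uniform on $(0,1)$, and $v$ is independent of $a$ and has an arbitrary prior. Assume that this model satisfies the hypotheses of Theorem \ref{th:2} or of Theorem \ref{th:3}. Then, for all $n\ge1$,
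\[
\E\,|F_n-\cF(n)|\le C_1,
\]
where $C_1$ depends only on $\kappa$, or only on $K$ and $M$, respectively. For each level $\alpha\in(0,1)$, the critical value $\tau$ and the type II error $\beta$ of the most powerful test satisfy
\[
C_2^{-1}e^{-\cF(n)}\le\beta\le\tau\le C_2\,e^{-\cF(n)},
\]
where $C_2$ depends only on $C_1$ and $\alpha$.
\end{theorem}

\noindent Remark. The prior of $v$ and the dimension may change with $n$ in any way. For the model $(1-a)\cN(0,1)+a\cN(b,1+V)$ of \cite{KW}, the theorem covers every prior on $(b,V)\in\Theta_M$, and the kernel is
\[
k(w,w')=aa'\Big[(1-VV')^{-1/2}\exp\Big(\frac{2bb'+V'b^2+Vb'^2}{2(1-VV')}\Big)-1\Big].
\]

\begin{proof}
We have $u_{a,v}=a\,u_{1,v}$. Given $h$ and $c\ge1$, put $\tilde h(a,v)=h(ca,v)$ for $a<1/c$ and $\tilde h=0$ otherwise. A change of variables gives
\[
\int\sqrt{\tilde h}\,d\vp=c^{-1}\int\sqrt h\,d\vp,\qquad\cE_{c^2t}(\tilde h)=c^{-2}\cE_t(h).
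\]
Hence $\cF(c^2t)\le\cF(t)+\log c$. Thus $\Delta(n)\le\log C$, and eq.(\ref{eq:L1}) proves the first claim.

Let $\psi$ be the most powerful test, with $\E\psi=\alpha$, and put $Y=\log L(X^n)+\cF(n)$. Since $\Pr(L\ge\tau)\ge\alpha$ and $\E|Y|\le C_1$, we have $\log\tau+\cF(n)\le C_1/\alpha$. Also $\beta=\E[L(1-\psi)]\le\tau$. Finally, the event $Y<-2C_1/(1-\alpha)$ has probability at most $(1-\alpha)/2$. Therefore
\[
\beta\ge\frac{1-\alpha}2\exp\Big(-\cF(n)-\frac{2C_1}{1-\alpha}\Big).\qedhere
\]
\end{proof}

\subsection{Comments from the viewpoint of singular learning theory}

We now evaluate $\cF$ in two settings and compare it with eq.(\ref{eq:slt}). We write $\asymp$ for equality up to constant factors. Let $e_i$ be an orthonormal basis of $L^2$, and put $z_i(w)=\sqrt t\langle u_w,e_i\rangle$. Since $e^{tk(w,w')}=\sum_\gamma z(w)^\gamma z(w')^\gamma/\gamma!$, the Cauchy--Schwarz inequality shows that the following are certificates: every positive polynomial $\sum_\gamma c_\gamma z^\gamma$ with $\sum_\gamma\gamma!\,c_\gamma^2\le1$, and every function
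\begin{equation}\label{eq:cert}
\exp\big(\sqrt t\langle u_w,g\rangle-\|g\|^2/2\big),\qquad g\in L^2.
\end{equation}
Convex combinations of certificates are again certificates.

First consider $(1-a)\cN(0,I_d)+a\cN(b,I_d)$ with $b=s(\eta_1,\pm\eta_2,\dots,\pm\eta_d)$. Here $0<\|\eta\|_2\le M$, the variables $a$ and $s$ are uniform on $(0,1)$, the signs are uniform, and all are independent. Put $R=\sqrt n\,\|\eta\|_4$. We claim that, uniformly in $n$, $d$ and $\eta$,
\begin{equation}\label{eq:ex}
F_n=\log\frac{1+R}{\log(2+R)}+O_p(1).
\end{equation}
On the set $S=\{as\le1/R\}$, we have $n|k|\le e^{M^2}(1+|\sum_{i\ge2}\pm\eta_i^2|/\|\eta\|_4^2)$, which has a bounded exponential moment. So $h=1_S$ gives $Z(n)\ge c\,\vp(S)\asymp\log(2+R)/(1+R)$. In the other direction, the orthonormal functions $x_i$ give $z_i=\sqrt n\,ab_i$. The certificate
\[
Q=\frac1{\sqrt3}\Big(1+\sum_i\frac{\eta_i^2z_i^2}{\|\eta\|_4^2}\Big)=\frac{1+R^2a^2s^2}{\sqrt3}
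\]
yields $Z(n)\le\sqrt3\int_0^1(1+R^2y^2)^{-1}\log(1/y)\,dy$, which has the same order. Theorem \ref{th:4} proves eq.(\ref{eq:ex}).

Since $D(w)\asymp a^2|b|^2$, the integral in eq.(\ref{eq:slt}) would give the same expression with $\|\eta\|_2$ in place of $\|\eta\|_4$. Its error is unbounded as $d$ grows. For $d=1$ and $\eta_1=n^{-\delta}$ with $0<\delta<1/2$, we recover the scaled prior of \cite[Section 5.2]{KW}, and
\[
F_n=(\tfrac12-\delta)\log n-\log\log n+O_p(1).
\]
The coefficient of $\log\log n$ is thus $-1$, rather than the value $-(1-2\delta)$ printed there.

The expansion in eq.(\ref{eq:slt}) can also fail in a fixed dimension with a fixed uniform prior, once analyticity is dropped. Define $\ell_0(t)=t$ and $\ell_j(t)=\log\ell_{j-1}(t)$.

\begin{theorem}\label{th:5}
For every $J\ge1$, there is a semialgebraic model with $2J$ parameters, a uniform prior and $\frac12\le f_w\le\frac32$, for which $-\log\int e^{-nD}d\vp=\frac J2\log n+O(1)$ but
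\[
F_n=\frac J2\log n-\frac12\sum_{j=2}^{J+1}\ell_j(n)+O_p(1).
\]
\end{theorem}

\noindent Remark. Hence no fixed number of iterated logarithms can extend eq.(\ref{eq:slt}) to all semialgebraic models.

\begin{proof}
Let $p_0$ be uniform on $[-1,1]^J$. The parameters are $1=a_0\ge a_1\ge\dots\ge a_J>0$ and $b_1,\dots,b_J\in[0,1)$. Put $\sigma_j=a_j/a_{j-1}$, let $A_j$ be the arc $[b_j,b_j+\sigma_j)$ modulo $1$, and define
\[
u_w(x)=\frac1{2J}\sum_{j=1}^J\sqrt{a_{j-1}a_j}\ {\rm sgn}(x_j)\,1\{|x_j|\in A_j\}.
\]
Then $|u_w|\le1/2$, and
\[
k(w,w')=\frac1{4J^2}\sum_{j=1}^Ja_ja_j'\frac{|A_j\cap A_j'|}{\sqrt{\sigma_j\sigma_j'}} .
\]
In particular $D(w)\asymp\sum_ja_j^2$, which gives the first assertion. Write $\ell_j=\ell_j(t)$ and $\Lambda=\prod_{j=1}^J(\ell_j/t)^{1/2}$. By Theorem \ref{th:2} and eq.(\ref{eq:L1}), it remains to prove $Z(t)\asymp\Lambda$ for large $t$.

Let $S=\{\ell_j/4\le ta_j^2\le\ell_j\mbox{ for }1\le j\le J\}$. Then $\vp(S)\asymp\Lambda$, and $\sigma_j\le2(\ell_j/\ell_{j-1})^{1/2}$ on $S$. Draw $w,w'$ independently from $\vp(\cdot|S)$ and condition on $a,a'$. The events $A_j\cap A'_j\ne\emptyset$ are independent, with probabilities at most $4(\ell_j/\ell_{j-1})^{1/2}$. The $j$th term of $tk$ is at most $\ell_j/4$. Thus
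\[
\frac{\cE_t(1_S)}{\vp(S)^2}\le\prod_{j=1}^J\big(1+4\ell_j^{1/2}\ell_{j-1}^{-1/4}\big)=O(1),
\]
and $Z(t)\ge c\Lambda$.

For a dyadic interval $I\subset[0,1)$, consider the unit vector $e_{j,I}=|I|^{-1/2}{\rm sgn}(x_j)1\{|x_j|\in I\}$. Let $Q$ be the average of the certificates (\ref{eq:cert}) with $g=m\,e_{j,I}$, $m=0,1,2,\dots$, using the weights $J^{-1}|I|^22^{-m-2}$. These weights sum to one, and the terms with $m=0$ give $Q\ge1/2$. The arc $A_j$ contains a dyadic interval with $|I|\ge\sigma_j/4$, and for it $\langle u_w,e_{j,I}\rangle\ge a_j/(4J)$. Put $y_j=ta_j^2$, so that $y_0=t$ and $\sigma_j^2=y_j/y_{j-1}$. Choosing $m=\lfloor\sqrt{y_j}/(4J)\rfloor$ gives
\[
Q(w)\ge c\,\frac{y_j}{y_{j-1}}\,e^{cy_j},\qquad1\le j\le J.
\]
If $Q(w)\le e^s$ with $s\ge0$, then $y_j\le C(1+s+\log_+y_{j-1})$. By induction, $y_j\le C(1+s)\ell_j$ for all $j$. Hence $\vp(Q\le e^s)\le C(1+s)^{J/2}\Lambda$, and Lemma \ref{lem:1}(b) gives
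\[
Z(t)\le\int Q^{-1}d\vp\le2\vp(Q\le1)+\sum_{s=0}^\infty e^{-s}\vp(Q\le e^{s+1})\le C\Lambda.\qedhere
\]
\end{proof}

\section{Conclusion}

We determined the size of the Bayesian likelihood ratio under a simple N.H. for arbitrary priors, up to a constant factor in the sample size and an additive constant in $\log L$. The result holds for bounded Gaussian shifts, for i.i.d.\ models satisfying condition (\ref{eq:A}), and for $K$-component normal mixtures of any dimension with components in $\Theta_M$. In these models the answer depends on the inner products between pairs of alternatives, and not only on their divergences from the N.H. For the test of homogeneity with a uniform mixture ratio, the formula has a bounded error and gives the orders of the critical value and of the type II error.

Several questions remain open. The formula gives the order of $L(X^n)$ and not its limit distribution, so an exact critical value still requires simulation. Unbounded means, and variances that approach zero or reach $2$, are not covered. Finally, for a general semialgebraic model satisfying the hypotheses of Corollary \ref{cor:1}(a), we proved that the error is bounded only on logarithmic average over $n$. Theorem \ref{th:5} suggests that $\cF(n)$ may always have a finite expansion in iterated logarithms in such models, with a depth that depends on the model. We have not proved this.

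\end{document}
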